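\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Queuing with Eager and Tolerant Users: Short Proofs for Bounded Static Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voice and data calls that share a link form a queueing system with two kinds of customers. Eager customers are served at once or lost, and tolerant customers queue for the capacity that is left. Kavitha and Sinha obtained the first two moments of the effective server time of a tolerant customer under their capacity division policy, in the limit of short and frequent eager jobs. We prove their theorem in a few lines, replacing its recursions and asymptotic expansions by one matrix identity. We assume Poisson arrivals and exponential jobs. The proof covers all moments, and every scheduler that ignores the tolerant queue and admits a bounded number of eager customers. Under the same assumptions we give a short proof of the pseudo conservation law, which expresses the limiting expected sojourn time of a stable tolerant queue through the blocking probability. Both results come with error bounds that hold before the limit.
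\end{abstract}

\begin{IEEEkeywords}
Heterogeneous users, effective server time, capacity division, pseudo conservation law, Poisson equation.
\end{IEEEkeywords}

\section{Introduction}

We study a server shared by an eager class and a tolerant class. An eager customer, such as a voice call, has a short job and leaves unless its service starts on arrival. A tolerant customer, such as a data call, has a longer job and waits. The first class is judged by its blocking probability, and the second by its expected sojourn time. The pairs that a scheduler can deliver form the achievable region.

Kavitha and Sinha \cite{KS} analyze this system when the eager jobs become short and frequent at a fixed load. They consider a processor sharing ($PS$) policy and a capacity division ($CD$) policy. Their central computation, \cite[Theorem 1]{KS}, gives the first two moments of the time for which a tolerant customer holds the server under $CD$. Its proof solves two tridiagonal systems by backward recursion, and then expands the coefficients by several inductions. Sojourn times are derived from these moments by constructing dominating $M/G/1$ queues. For both policies the result agrees with a pseudo conservation law, which they conjecture for all static policies.

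We show that neither system has to be solved. A Poisson equation for the eager class bounds the mean server time from every initial state, and positivity of a matrix carries this bound to all moments. The same equation bounds the mean busy period of the tolerant queue, and a change of service order turns that into the pseudo conservation law. Throughout, arrivals are Poisson, jobs are exponential, the scheduler ignores the tolerant queue, and the number of eager customers is bounded. These assumptions include both policies of \cite{KS}.

The pseudo conservation law itself is known. Kavitha, Nair and Sinha \cite{KNS} established it for a broad class of static policies, by showing that the cumulative leftover capacity becomes linear in the limit. Chaudhary, Kavitha and Nair \cite{CKN} treat dynamic policies through an embedded chain, and allow non-exponential eager jobs. We do not recover these extensions, nor do we revisit the dynamic policy of \cite{KS}.

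There is also a large literature on queues with Markov modulated service rates. Mahabhashyam and Gautam \cite{MG} obtain service time moments by first step analysis. The closest method to ours is that of Falin and Falin \cite{FF}, Dimitrov \cite{Dim}, and Grosof, Hong and Harchol-Balter \cite{GHH}. They use a solution of the Poisson equation to correct the queue length, and this device is theirs. In \cite{GHH} the corrected queue length is squared and its stationary drift is set to zero, after the stationary moments are shown to be finite. This bounds the mean queue length, and is another route to an estimate like our Theorem \ref{thm_pc}. We need only the linear function, and finiteness comes out of the same computation. In place of the square we use the classical fact that a sojourn time under pre-emptive last come first serve is a busy period. Our passage from the mean to higher moments is the argument of Khas'minskii's lemma \cite{Kh}. The tools are therefore standard, and the contribution is the short derivation, with the explicit bounds it gives.

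Section \ref{sec_model} describes the model. The main theorem is in Section \ref{sec_est} and the pseudo conservation law is in Section \ref{sec_pc}. Section \ref{sec_policies} gives explicit constants and the achievable region for the $PS$ and $CD$ policies. The theorems are proved in the appendices, without using any result of \cite{KS}.

\section{Problem Statement and System Model}
\label{sec_model}

Eager and tolerant customers are called $\e$-agents and $\tau$-agents. They arrive in Poisson processes of rates $\lambda_\e,\lambda_\tau>0$, and have exponential jobs with parameters $\mu_\e,\mu_\tau>0$. All these quantities are independent, and the server has unit capacity. Put $\rho_\e=\lambda_\e/\mu_\e$ and $\rho_\tau=\lambda_\tau/\mu_\tau$.

\subsection{Bounded static schedulers}

Such a scheduler has a finite limit $K\ge0$ on the number of $\e$-agents. When $l$ of them are present:
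\begin{itemize}
\item a new $\e$-agent is admitted with probability $p_l$ and is lost otherwise, where $p_l>0$ for $l<K$ and $p_K=0$;
\item the $\e$-agents together receive capacity $d_l$, where $d_0=0$ and $0<d_l\le1$ for $l\ge1$;
\item the oldest $\tau$-agent, if there is one, receives the remaining capacity $c_l=1-d_l$.
\end{itemize}
The two families of \cite{KS} have $K\ge1$ and $p_l=p$ for $l<K$. For $1\le l\le K$ they use
\[
d_l=1\quad(PS),\qquad d_l=l/K\quad(CD).
\]
When $p=0$ no $\e$-agent enters, and we identify the policy with the scheduler that has $K=0$.

\subsection{Short-frequent job (SFJ) limits}

In the SFJ limit $\mu_\e\to\infty$, while $\rho_\e$, $\lambda_\tau$, $\mu_\tau$ and the scheduler stay fixed. The number $\Phi(t)$ of $\e$-agents is an irreducible birth-death chain on $\{0,\dots,K\}$. Its generator is $\mu_\e Q$, where
\[
Q_{l,l+1}=\rho_\e p_l,\qquad Q_{l,l-1}=d_l .
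\]
Neither $Q$ nor its stationary distribution $\pi$ depends on $\mu_\e$.

\subsection{Blocking probability of the $\e$-class}

Poisson arrivals see time averages (PASTA), so the blocking probability is $P_B=1-\sum_l\pi_lp_l$. The mean leftover capacity is
\[
\nu:=\sum_l\pi_lc_l\ \ge\ \pi_0\ >\ 0 .
\]
Write $c$ for the column vector $(c_l)$ and $\one$ for the vector of ones.

\begin{lemma}
\label{lem_h}
We have $\nu=1-\rho_\e(1-P_B)$. Moreover, there is a vector $h$, unique up to an additive constant, with
\begin{equation}
Qh=c-\nu\one. \label{eq_poisson}
\end{equation}
\end{lemma}

\noindent{\bf Proof:} Summing the balance equations $\pi_l\rho_\e p_l=\pi_{l+1}d_{l+1}$ gives the first claim. By irreducibility, the kernel of $Q$ consists of the constants. Its range is therefore the whole hyperplane $\{v:\pi v=0\}$, which contains $c-\nu\one$. \eop

\medskip
All our errors are measured by
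\[
\delta:=\frac{\mu_\tau}{\mu_\e}H,\qquad H:=\max_lh_l-\min_lh_l .
\]
The constant $H$ depends only on $\rho_\e$ and the scheduler, so $\delta\to0$ in the SFJ limit.

\section{Analysis of Effective Server Time}
\label{sec_est}

The effective server time (EST) of a $\tau$-agent runs from the moment it reaches the head of the queue to its departure. Let $\Upsilon^l$ denote an EST that begins with $l$ $\e$-agents present. The main theorem compares its moments with those of an exponential variable of rate $\nu\mu_\tau$ (proof in Appendix A).

\begin{thm}
\label{thm_est}
Consider any bounded static scheduler. For all $\mu_\e>0$, $0\le l\le K$ and integers $m\ge1$,
\begin{equation}
\max\{1-\delta,0\}^m\le\frac{(\nu\mu_\tau)^m}{m!}\,E\big[(\Upsilon^l)^m\big]\le(1+\delta)^m. \label{eq_mom}
\end{equation}
In the SFJ limit,
\begin{equation}
E\big[(\Upsilon^l)^m\big]=\frac{m!}{(\nu\mu_\tau)^m}+O(1/\mu_\e), \label{eq_asym}
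\end{equation}
and $\mu_\e$ times the remainder converges to a finite constant. In particular, for the $CD$ policy with $0\le p\le1$,
\begin{equation}
\begin{aligned}
E[\Upsilon^0]&=\frac{\check a_0}{\eta\mu_\tau}+O(1/\mu_\e),\\
E\big[(\Upsilon^0)^2\big]&=\frac{2\check a_0^2}{(\eta\mu_\tau)^2}+O(1/\mu_\e),
\end{aligned}
\label{eq_cd}
\end{equation}
where $a=K\rho_\e p$ and
\[
\check a_0=\sum_{j=0}^K\frac{a^j}{j!},\qquad
\eta=\sum_{j=0}^{K-1}\frac{a^j}{j!}\,\frac{K-j}{K}.
\]
\end{thm}

\medskip
Equation (\ref{eq_cd}) is \cite[Theorem 1]{KS}. That theorem is written with remainders in both numerator and denominator, and (\ref{eq_cd}) says that the latter can be taken to be zero. Its convention that $\mu_\e$ times each remainder converges is also met.

One point of normalization needs care. The theorem in \cite{KS} is printed with $a=\rho_\e p$, because its proof lets each $\e$-agent depart at rate $\mu_\e$. The model and the achievable region in \cite{KS} use the rate $\mu_\e/K$, as we do. Replacing $\mu_\e$ by $K\mu_\e$ in Theorem \ref{thm_est}, with $\lambda_\e$ unchanged, gives the printed version. Thus both versions are covered.

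\section{Pseudo Conservation Law}
\label{sec_pc}

Let $N(t)$ be the number of $\tau$-agents. We call the system stable if the Markov chain $(N,\Phi)$ is positive recurrent, and then write $S_\tau$ for the stationary sojourn time of a $\tau$-agent. The limit of $E[S_\tau]$ conjectured in \cite{KS} is $E_{S_\tau}(P_B)$, where
\[
E_{S_\tau}(p_B):=\frac{1}{\mu_\tau\big(1-\rho_\e(1-p_B)\big)-\lambda_\tau}.
\]

The reason for it is visible in (\ref{eq_poisson}). Regard $N/\mu_\tau+h_\Phi/\mu_\e$ as a corrected workload. While $N\ge1$, it drains at the mean rate $\nu-\rho_\tau$, whatever the value of $\Phi$. This leads to the following result (proof in Appendix B).

\begin{thm}
\label{thm_pc}
Consider any bounded static scheduler and any $\mu_\e>0$. The system is stable if and only if $\rho_\e(1-P_B)+\rho_\tau<1$. In that case
\begin{equation}
\boxed{\ \left|\frac{E[S_\tau]}{E_{S_\tau}(P_B)}-1\right|\le\delta\ } \label{eq_pc}
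\end{equation}
and hence $E[S_\tau]\to E_{S_\tau}(P_B)$ in the SFJ limit.
\end{thm}

\medskip
The bound on the number of $\e$-agents cannot simply be dropped. Take $K=\infty$, $\rho_\e=1$, $d_l=1$ for $l\ge1$, and $p_l=(l+1)/(l+3)$. Then $\pi_l=1/((l+1)(l+2))$ and $P_B=1/2$, so $E_{S_\tau}(P_B)$ is finite for $\rho_\tau<1/2$. But a $\tau$-agent that finds $l$ $\e$-agents must wait for at least $l$ $\e$-departures. Hence $E[S_\tau]\ge\sum_ll\pi_l/\mu_\e=\infty$ for every $\mu_\e$.

\section{$PS$ and $CD$ Policies}
\label{sec_policies}

The next lemma is not needed for the two theorems. It makes their constant explicit and identifies the achievable region (proof in Appendix C). For $CD$, part (i) is a form of the known bound on relative costs in the Erlang loss system \cite{KO}.

\begin{lemma}
\label{lem_pol}
For the $PS$ and $CD$ policies with $0<p\le1$ and $K\ge1$, we have (i) $H\le K$, and (ii) $\pi_K(1+K\nu)\le1$.
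\end{lemma}

\subsection{Expected sojourn time of the $\tau$-class}

Both policies have $P_B=1-p+p\pi_K$. The balance equations give $\nu=\pi_0=1/\sum_{j=0}^K(\rho_\e p)^j$ for $PS$, and $\nu=\eta/\check a_0$ for $CD$. By Theorem \ref{thm_pc} and Lemma \ref{lem_pol}(i), whenever $\nu>\rho_\tau$,
\[
\frac{1-K\mu_\tau/\mu_\e}{\nu\mu_\tau-\lambda_\tau}\le E[S_\tau]\le\frac{1+K\mu_\tau/\mu_\e}{\nu\mu_\tau-\lambda_\tau}.
\]
The limit is the one found in \cite{KS}. The relative error is at most $K\mu_\tau/\mu_\e$, for every $p$ and all stable loads.

\subsection{Achievable region and completeness}

The limiting pairs $(P_B,E[S_\tau])$ of the stable bounded static schedulers form exactly the set
\[
\Big\{\big(p_B,E_{S_\tau}(p_B)\big):\ 0<p_B\le1,\ \rho_\e(1-p_B)+\rho_\tau<1\Big\},
\]
and each of the two families attains all of it.

Indeed, every limiting pair lies in this set, by Theorem \ref{thm_pc} and because $P_B\ge\pi_K>0$. Conversely, fix $p_B$ as above. Put $\nu^*=1-\rho_\e(1-p_B)>0$ and choose $K\ge1/(p_B\nu^*)$. At $p=1$ we have $P_B=\pi_K$. If $\pi_K\ge p_B$, then $\nu\ge\nu^*$ by Lemma \ref{lem_h}, which contradicts Lemma \ref{lem_pol}(ii). So $P_B<p_B$ at $p=1$, while $P_B=1$ at $p=0$. By continuity, some $p$ gives $P_B=p_B$.

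The region conjectured in \cite{KS} also contains the endpoint $p_B=0$ when $\rho_\e+\rho_\tau<1$. Bounded schedulers approach this point but do not attain it.

\section{Conclusions and Future Work}

For exponential jobs and bounded static schedulers, the Poisson equation (\ref{eq_poisson}) gives both the EST moments and the pseudo conservation law. The proofs do not use the form of its solution, and they construct no dominating queue. Our sojourn time argument uses that the transition rates are the same at all levels $N\ge1$. It would be useful to find an equally short argument for the dynamic policies of \cite{CKN}, where this fails.

\section*{Appendix A: Proof of Theorem \ref{thm_est}}

Let $C=\mathrm{diag}(c)$ and $A=\mu_\tau C-\mu_\e Q$. The EST is the lifetime of the chain $\Phi$ when it is killed at rate $\mu_\tau c_l$ in state $l$. Hence $P(\Upsilon^l>t)=(e^{-tA}\one)_l$. This decays exponentially, since $\Phi$ is finite and irreducible and $c_0=1$. Integrating in $t$ gives the usual phase-type formulas:
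\[
G:=A^{-1}=\int_0^\infty e^{-tA}dt\ \ge0,\quad
E\big[(\Upsilon^l)^m\big]=m!\,(G^m\one)_l .
\]
Here and below, inequalities are entrywise.

By $Q\one=0$ and (\ref{eq_poisson}),
\[
A\one=\mu_\tau c,\qquad Ah=\mu_\tau Ch-\mu_\e(c-\nu\one).
\]
Multiply both equations by $G$. The first shows that $R:=\mu_\tau GC$ is a stochastic matrix. The second then becomes
\begin{equation}
\boxed{\ \nu\mu_\tau\,G\one=\one+\frac{\mu_\tau}{\mu_\e}\,(h-Rh).\ } \label{eq_key}
\end{equation}
Each entry of $Rh$ is an average of entries of $h$, so
\[
\max\{1-\delta,0\}\,\one\ \le\ \nu\mu_\tau G\one\ \le\ (1+\delta)\,\one .
\]
Since $G\ge0$, we can apply these inequalities $m$ times. This proves (\ref{eq_mom}), and therefore (\ref{eq_asym}).

The entries of $G$ are rational in $\mu_\e$. Thus $\mu_\e$ times the remainder in (\ref{eq_asym}) is a rational function that is bounded as $\mu_\e\to\infty$, and so it converges. Finally, the $CD$ policy has $\pi_j=a^j/(j!\,\check a_0)$ and $c_j=(K-j)/K$. Hence $\nu=\eta/\check a_0$, which gives (\ref{eq_cd}). \eop

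\section*{Appendix B: Proof of Theorem \ref{thm_pc}}

Put $\gamma=\nu\mu_\tau-\lambda_\tau$ and $\theta=\mu_\tau/\mu_\e$. By Lemma \ref{lem_h}, the stated stability condition is $\gamma>0$, and $E_{S_\tau}(P_B)=1/\gamma$. The chain $(N,\Phi)$ is irreducible and has bounded rates. By (\ref{eq_poisson}), the drift of $f(n,l)=n+\theta h_l$ at any state with $n\ge1$ is
\begin{equation}
\lambda_\tau-\mu_\tau c_l+\mu_\tau(c_l-\nu)=-\gamma. \label{eq_drift}
\end{equation}

\subsubsection*{Stability}
If $\gamma>0$, then $f$ is bounded below, has finite drift everywhere, and has constant negative drift outside the finite set $\{n=0\}$. By Foster's criterion \cite{Asm} the chain is positive recurrent. Conversely, in a stable system the stationary $\tau$-arrival and $\tau$-departure rates agree. Then $\lambda_\tau=\mu_\tau E[c_\Phi;N\ge1]<\nu\mu_\tau$, because the state $(0,0)$ has positive probability. From now on let $\gamma>0$.

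\subsubsection*{Busy period of the $\tau$-class}
Let $E_l$ denote expectation from the state $(1,l)$, and let $T$ be the first time at which $N=0$. As $f$ has bounded jumps, Dynkin's formula applies at $T\wedge t$. With (\ref{eq_drift}) it gives
\[
E_l\big[N(T\wedge t)+\theta h_{\Phi(T\wedge t)}\big]+\gamma E_l[T\wedge t]=1+\theta h_l .
\]
Hence $\gamma E_l[T]\le1+\delta$. Further, $N(T\wedge t)$ is at most one plus the number of $\tau$-arrivals in $[0,T]$, and this number has the finite mean $\lambda_\tau E_l[T]$. Letting $t\to\infty$, dominated convergence gives
\begin{equation}
\big|\gamma E_l[T]-1\big|=\theta\,\big|h_l-E_l[h_{\Phi(T)}]\big|\le\delta. \label{eq_busy}
\end{equation}

\subsubsection*{Sojourn time}
Serve the $\tau$-agents in pre-emptive resume last come first serve order. Jobs are exponential, so the law of $(N,\Phi)$ does not change. By Little's law $E[N]=\lambda_\tau E[S_\tau]$, which holds with values in $[0,\infty]$, neither does $E[S_\tau]$.

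In the new order, an agent departs when $N$ first returns to the value it had just before that agent arrived. The transition rates are the same at all levels $n\ge1$. So an agent that finds $l$ $\e$-agents stays for a mean time $E_l[T]$. By PASTA,
\[
E[S_\tau]=\sum_l\pi_lE_l[T],
\]
and (\ref{eq_pc}) follows by averaging (\ref{eq_busy}). \eop

\section*{Appendix C: Proof of Lemma \ref{lem_pol}}

Put $b=\rho_\e p$, so that $1-\nu=b(1-\pi_K)$. For both policies $d_l$ is nondecreasing, $d_l\ge l/K$, and $d_K=1$.

(i) Let $x_0=0$, and $x_l=1-(h_l-h_{l-1})$ for $1\le l\le K$. The rows of (\ref{eq_poisson}) read
\[
bx_{l+1}=d_lx_l+b\pi_K\quad(0\le l<K),\qquad x_K=1-\nu .
\]
Thus $x_1=\pi_K\ge x_0$. If $0\le x_{l-1}\le x_l$ with $l<K$, then
\[
b(x_{l+1}-x_l)=d_lx_l-d_{l-1}x_{l-1}\ge0 .
\]
Hence $0\le x_l\le x_K\le1$ for all $l$. Every increment of $h$ therefore lies in $[0,1]$, and $H\le K$.

(ii) Let $\Phi$ have the law $\pi$. The balance equations give
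\[
E[d_\Phi]=b(1-\pi_K),\quad E[\Phi d_\Phi]=b\big(E[\Phi]+1-(K+1)\pi_K\big).
\]
Since $d_l$ is nondecreasing, $E[\Phi d_\Phi]\ge E[\Phi]E[d_\Phi]$. This rearranges to $\pi_K(K+1-E[\Phi])\le1$. It remains to use $E[\Phi]\le KE[d_\Phi]=K(1-\nu)$. \eop

\end{document}
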